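# When Does Bagging Dominate GMM Under Weak Identification?

Claude

*Autonomous unpublished manuscript*

**Abstract**

GMM is inadmissible when identification strength is bounded, and bagged GMM has been proposed as a replacement. We ask whether bagging dominates GMM, and show that the answer depends on how singular GMM is as a function of the sample moments. If it lacks a square-integrable gradient then, for any bound on identification strength, bagging with sufficiently little noise lowers risk at every parameter value. For a parameter in a compact interval this covers continuously updated GMM. It also covers fixed-weight instrumental variables regression, with exactly one exception: the linear model with four or more instruments, where no noise level gives dominance once the bound is large. One step of bias correction removes the exception, and dominates GMM in smooth models with any number of parameters.

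Keywords: Bagging, Admissibility, Weak Identification, Nonlinear GMM

JEL Codes: C13, C26, C44

## 1 Introduction

The efficiency theory for the generalized method of moments (GMM) assumes strong identification. Andrews and Mikusheva (2022b), henceforth AM, showed that GMM is inadmissible in the weak-identification limit experiment whenever identification strength is bounded. Their argument does not produce a better estimator. They suggested bagged GMM, the average of GMM over bootstrap draws, which did well in their simulations, but they left its risk relative to GMM unresolved. Andrews and Mikusheva (2026) later constructed shrinkage estimators that dominate two-stage least squares (TSLS), without any bound on identification strength. That construction is specific to linear moments with a fixed weighting matrix.

This paper treats the amount of bootstrap noise as a choice, and asks which GMM estimators are dominated by their own bagged versions. Bagging with noise of scale $\tau$ has two effects. It discards information, at a cost of order $\tau^2$. It also removes the variation of the estimator across bootstrap draws. The second effect is of order $\tau^2$ for a smooth estimator, but of larger order for an estimator with no square-integrable gradient. Light bagging dominates every such estimator under any bound on identification strength. This holds for nonlinear moments, infinite-dimensional limit experiments and misspecified models.

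We then determine when GMM is this singular. For a parameter in an interval, and under a mild identifiability condition, GMM has jumps unless its objective function is quasi-convex for every realization of the data. The continuously updated objective never has this property. In instrumental variables (IV) regression with fixed weights, only linear models have it. In the linear model, light bagging dominates under every bound if and only if there are at most three instruments.

Two further results address the limits of this conclusion. First, a linear combination of two bagged estimators dominates GMM under squared error loss in a broad class of smooth models, including linear IV with any number of instruments and regressors. Second, in homoskedastic linear IV with an unrestricted coefficient no bound on identification strength is needed. There, every $\tau\le1/4$ dominates TSLS with three or four instruments, and no $\tau$ does with five or more.

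The variance decomposition behind bagging is due to Breiman (1996). Bühlmann and Yu (2002) showed that bagging has first-order effects on thresholding rules, while Chen and Hall (2003) and Buja and Stuetzle (2006) found higher-order effects, not always favorable, on smooth statistics. Kaji (2021) improved weakly identified estimators by averaging out noise due to inefficient reduced-form estimation, whereas we add new noise to efficiently estimated moments. The links between small-scale smoothing, perimeter and Sobolev regularity that we use are classical (Ledoux 1994, Bourgain et al. 2001).

All results concern the limit experiment. Outside the homoskedastic case we give no numerical value for the largest permissible $\tau$, which may be very small when the bound on identification strength is large. We do not claim that the dominating estimators are admissible.

Section 2 gives the setting. Section 3 states the general dominance result and applies it to GMM. Section 4 studies bias-corrected bagging. Proofs are in the appendix.

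## 2 Setting

We use the limit experiment of Andrews and Mikusheva (2022a). Let $\Theta$ be a compact metric space. Let $G$ be a centered $\mathbb R^k$-valued Gaussian process on $\Theta$ with continuous paths and covariance function $\Sigma$, with each $\Sigma(\theta,\theta)$ nonsingular. Write $\mathcal H$ for its reproducing kernel Hilbert space and $\mathcal S$ for the closure of $\mathcal H$ in the supremum norm. The researcher observes $g=m+G$, and the parameter space is
$$\Gamma=\{(\theta^*,m)\in\Theta\times\mathcal H: m(\theta^*)=0\}.$$

An estimator is a Borel map $\delta$ from $\mathcal S$ to a compact convex set $\mathcal A\subset\mathbb R^p$. Its risk is $R(\delta;\theta^*,m)=\mathbb E[L(\delta(m+G),\theta^*)]$. As in AM, the loss takes values in $[0,\bar L]$ and is continuous and uniformly convex in the action. We use uniform convexity in the form
$$L\Big(\frac{a+a'}2,\theta\Big)\le\frac{L(a,\theta)+L(a',\theta)}2-\frac14\kappa(\|a-a'\|),\tag{1}$$
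where $\kappa\ge0$ is strictly increasing. The loss is *strongly convex* if $\kappa(x)$ can be taken proportional to $x^2$. Squared error loss, $\|a-r(\theta)\|^2$, is an example.

For a continuous positive definite weight $\Xi(\theta)$ and a continuous target $r:\Theta\to\mathcal A$, define
$$Q(\theta|g)=g(\theta)'\Xi(\theta)g(\theta),\qquad \hat\theta(g)\in\arg\min_{\theta\in\Theta}Q(\theta|g),\qquad\delta^{GMM}=r(\hat\theta).$$
Continuous updating sets $\Xi(\theta)=\Sigma(\theta,\theta)^{-1}$. Ties may be broken by any Borel rule with $\hat\theta(cg)=\hat\theta(g)$ for $c>0$. GMM is then *scale-invariant*: $\delta(cg)=\delta(g)$ for all $c>0$.

**Special Case: Linear IV.** Here $\Theta=[\underline\theta,\overline\theta]$ and $g(\theta)=\xi_0-\xi_1\theta$. The vector $\xi=(\xi_0,\xi_1)\in\mathbb R^{2k}$ is normal with mean $(\theta^*\pi,\pi)$ and nonsingular variance $\Omega$. With constant $\Xi$, as for TSLS, $\hat\theta$ is the point of $\Theta$ closest to
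$$T(\xi)=\frac{\xi_1'\Xi\xi_0}{\xi_1'\Xi\xi_1}.\qquad\Box$$

**Special Case: Nonlinear IV.** Let the moments be $\phi(X,\theta)=Z(Y-f(D,\theta))$, with $\mathbb E[ZZ'\operatorname{Var}(Y|D,Z)]$ nonsingular. The space $\mathcal H$ consists of the covariances of $\phi(X,\cdot)$ with square-integrable functions of $X$. Taking these functions to be $v'Z(Y-\mathbb E[Y|D,Z])$ shows that $\mathcal H$ contains all constant functions. We say that a model with this property has a *free intercept*. $\Box$

**Bounding Identification Strength.** Let $\Gamma_W=\{(\theta^*,m)\in\Gamma:\|m\|_{\mathcal H}\le W\}$. AM instead bound the dual norm of a functional $\eta$ with $m=\mathbb E[G\,\eta(G)]$. Since $\|m\|^2_{\mathcal H}=\mathbb E[\eta(G)^2]$, each of their parameter spaces lies in one of ours.

**Definition 1.** *An estimator $\delta'$ improves on $\delta$ up to strength $W$ if*
$$\sup_{\theta^*\in\Theta,\ \|m\|_{\mathcal H}\le W}\{R(\delta';\theta^*,m)-R(\delta;\theta^*,m)\}<0.$$

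This implies dominance on every nonempty subset of $\Gamma_W$. The supremum does not impose $m(\theta^*)=0$, so it also covers misspecified models.

### 2.1 Bagged Estimators

For $\tau>0$ and an independent copy $\zeta$ of $G$, let
$$\delta_\tau(g)=\mathbb E[\delta(g+\tau\zeta)\mid g],\qquad \rho=(1+\tau^2)^{-1/2}.$$
AM study $\tau=1$, which corresponds to the ordinary bootstrap, and mention the full family in a footnote. In general $\delta_\tau$ is the limit-experiment analog of averaging over bootstrap samples of size $n/\tau^2$, or over subsamples of size $\rho^2n$ drawn without replacement.

**Lemma 1.** *Let $\delta$ be scale-invariant. Let $\tilde\zeta$ have the same law as $\zeta$, with the pair $(\zeta,\tilde\zeta)$ independent of $g$. Then*
$$R(\delta_\tau;\theta^*,m)\le R(\delta;\theta^*,\rho m)-\tfrac14\,\mathbb E\,\kappa\big(\|\delta(g+\tau\zeta)-\delta(g+\tau\tilde\zeta)\|\big),\tag{2}$$
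$$|R(\delta;\theta^*,\rho m)-R(\delta;\theta^*,m)|\le\bar L\,\|m\|_{\mathcal H}\,\tau^2/5.\tag{3}$$

At any identification strength, therefore, bagging does no worse than dropping a fraction $1-\rho^2$ of the sample. To show dominance, it suffices to show that the gain in (2) exceeds the cost in (3).

## 3 Dominance

For a finite-dimensional subspace $E\subset\mathcal H$, call the map $x\mapsto\delta(G+x)$ on $E$ a *section* of $\delta$.

**Definition 2.**

*(a) An estimator is **rough** if, for some $E$ and on an event of positive probability, its section is not in the Sobolev space $W^{1,2}_{loc}(E)$.*

*(b) It **jumps** if, for some one-dimensional $E$ and on an event of positive probability, its section has disconnected essential range on some bounded open interval.*

An estimator that jumps is rough, since Sobolev functions of one variable have continuous versions.

**Theorem 1.** *Let $\delta$ be scale-invariant and let $W<\infty$. Suppose that either*

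*(i) $\delta$ is rough and the loss is strongly convex, or*

*(ii) $\delta$ jumps.*

*Then there is $\bar\tau>0$ such that $\delta_\tau$ improves on $\delta$ up to strength $W$ for all $\tau\in(0,\bar\tau)$. The threshold $\bar\tau$ depends on the loss only through $\bar L$ and $\kappa$. In case (ii) the risk reduction is at least $c\tau$, for some $c>0$ that does not depend on $(\theta^*,m,\tau)$.*

The proof applies Lemma 1 with $\tilde\zeta$ equal to $\zeta$ reflected along $E$. This reduces the gain to a finite-dimensional integral, which is of larger order than $\tau^2$ for a rough section.

### 3.1 Jumps in GMM

AM show that GMM is not uniformly continuous. We will see that this is not enough for bagging to dominate, so we need to know more about its discontinuities. Call $\theta$ *identifiable* if it is the only zero of some $m_\theta\in\mathcal H$.

**Theorem 2.** *Let $\Theta=[\underline\theta,\overline\theta]$, let every $\theta$ be identifiable, and let $r$ be one-to-one. Then GMM jumps unless $Q(\cdot|f)$ is quasi-convex for every $f\in\mathcal S$. In particular:*

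*(i) Continuously updated GMM jumps.*

*(ii) With constant $\Xi$ and a free intercept, GMM jumps unless*
$$g(\theta)=\xi_0-\xi_1\psi(\theta)\tag{4}$$
*for a nonrandom, continuous, strictly increasing scalar function $\psi$.*

The theorem needs no differentiability, and allows the minimizer to be non-unique with positive probability. It is similar in spirit to the result of Motzkin (1935) that only convex sets have unique nearest points. To prove it, we take an objective with a hump at some point $s$. We then build a path of moment functions along which the minimizer passes from one side of $s$ to the other without ever equaling $s$.

For vector parameters we have a sufficient condition, which requires the moments to be nonlinear enough.

**Proposition 1.** *Let $\Theta\subset\mathbb R^d$ and let $r$ be one-to-one. Suppose $G$ is continuously differentiable near two interior points $\theta_0\ne\theta_1$, and that its values and first derivatives at these points have a nonsingular joint covariance matrix. Suppose each $\theta_j$ is the only zero of some $m_j\in\mathcal H$ whose Jacobian at $\theta_j$ has rank $d$. Then GMM jumps, for every weight $\Xi$.*

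**Special Case: Finite $\Theta$.** Here GMM has finite range. Lemma 2 in the appendix, with $\mathcal U=\mathcal S$, shows that it jumps unless it is almost surely constant. $\Box$

### 3.2 Linear IV

Theorem 2 leaves out linear models with fixed weights. In these the answer depends on the number of instruments.

**Theorem 3.** *Consider linear IV with any nonsingular $\Omega$ and any constant $\Xi$.*

*(i) If $k\le3$, GMM is rough for every non-constant $r$.*

*Now let $r(\theta)=\theta$ and use squared error loss.*

*(ii) If $k\ge4$, there is $W<\infty$ such that, for every $\tau>0$, $\delta_\tau^{GMM}$ has strictly higher risk than GMM somewhere on $\Gamma_W$.*

*(iii) For every $k$ and every $\tau>0$, $\delta_\tau^{GMM}$ has strictly higher risk than GMM somewhere on $\Gamma$.*

The cutoff arises because the integral of the squared gradient of GMM behaves like $\int\|\xi_1\|^{-3}d\xi_1$ near $\xi_1=0$. When this integral is finite, the bias added by bagging outweighs the gain at a suitable parameter value with $\theta^*$ at an endpoint of $\Theta$. Part (iii) shows that $\bar\tau$ in Theorem 1 must in general depend on $W$. Together, Theorems 1–3 give a classification.

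**Corollary 1.** *Let $\Theta$ be an interval of identifiable points. Consider continuously updated GMM, or constant-weight GMM with a free intercept. The following are equivalent.*

*(a) For every one-to-one target, every strongly convex loss and every $W$, bagging improves on GMM up to strength $W$ for all sufficiently small $\tau$.*

*(b) The estimator is not constant-weight GMM in a model of the form (4) with $\operatorname{rank}\operatorname{Var}(\xi_1)\ge4$.*

AM's simulations for the IV coefficient show the same pattern. They report the following average normalized root mean squared errors, before and after bagging.

| | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| TSLS | 1.84, 1.12 | 1.06, 1.04 | 1.01, 0.99 | 0.98, 1.01 |
| Continuously updated GMM | 1.84, 1.12 | 1.12, 1.08 | 1.04, 1.03 | 1.21, 1.00 |

The agreement is only suggestive. These are averages across designs at $\tau=1$, and AM's results for a second target are more mixed.

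The endpoints of $\Theta$ play a role in Theorem 3. Under homoskedasticity we can also settle the case without endpoints, where the cutoff moves by one and the tuning becomes explicit. We take $k\ge3$ so that TSLS has finite risk.

**Proposition 2.** *Consider linear IV with $\Theta=\mathcal A=\mathbb R$, squared error loss for $\theta$, and $\Omega=\Omega_0\otimes\Xi^{-1}$ for a positive definite $2\times2$ matrix $\Omega_0$.*

*(i) If $k\in\{3,4\}$ and $0<\tau\le1/4$, bagged TSLS has strictly lower risk than TSLS at every $(\theta^*,\pi)$.*

*(ii) If $k\in\{3,4\}$ and $\tau=1$, or if $k\ge5$ and $\tau>0$, it has strictly higher risk at some $(\theta^*,\pi)$.*

The value $\tau=1/4$ corresponds to averaging over subsamples that omit one observation in seventeen.

## 4 Bias-Corrected Bagging

Bagging shifts a smooth estimator by a term of order $\tau^2$. We can cancel this term by combining two noise levels, as in the "twicing" of Tukey (1977). Let $\Pi_{\mathcal A}$ be Euclidean projection onto $\mathcal A$, and define
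$$\delta_\tau^{BC}=\Pi_{\mathcal A}\big(2\delta_\tau-\delta_{\tau'}\big),\qquad 1+\tau'^2=(1+\tau^2)^2.$$
A milder singularity now suffices for dominance.

**Definition 3.** *An estimator is **kinked** if, for some one-dimensional $E$ and on an event of positive probability, its section is not almost everywhere equal to a continuously differentiable function.*

**Theorem 4.** *Let $\delta$ be scale-invariant and kinked, and use squared error loss. For every $W<\infty$, $\delta_\tau^{BC}$ improves on $\delta$ up to strength $W$ for all sufficiently small $\tau$.*

Every estimator that jumps is kinked. So is GMM in smooth models on convex parameter spaces.

**Proposition 3.** *Let $\Theta\subset\mathbb R^d$ be convex with nonempty interior, and let $r(\theta)=\theta$. Suppose the Gaussian process $G$ and the weight $\Xi$ are defined and twice continuously differentiable on a neighborhood of $\Theta$. Suppose some $m\in\mathcal H$ has a single zero, which lies on the boundary of $\Theta$, and has a Jacobian of rank $d$ there. Then GMM is kinked.*

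**Special Case: Linear IV (continued).** Proposition 3 applies with $m(\theta)=\pi(\overline\theta-\theta)$ and $\pi\ne0$. Bias-corrected bagging therefore improves on TSLS for every $k$, including the cases in Theorem 3(ii). With several endogenous regressors, take $\pi$ to be a matrix of full column rank and $\overline\theta$ to be any boundary point. $\Box$

## Appendix A: Proofs

We use three standard facts (Bogachev 1998, Chapters 2 and 3).

- For $m\in\mathcal H$, the law of $m+G$ has density $\ell_m=\exp(\langle m,\cdot\rangle-\|m\|^2_{\mathcal H}/2)$ relative to the law of $G$, where $\langle m,G\rangle\sim N(0,\|m\|^2_{\mathcal H})$.
- For an orthonormal basis $(h_i)$ of $\mathcal H$, $G=\sum_iZ_ih_i$ almost surely, with independent standard normal $Z_i=\langle h_i,G\rangle$.
- The support of $G$ is $\mathcal S$.

Given a finite-dimensional $E\subset\mathcal H$, write $G=G_E+G^\perp$. The two parts are independent and $G_E$ is standard normal on $E$. Decompose $\zeta$ and $m$ in the same way. The sections through $G$ and $G^\perp$ are translates of each other, so they share the properties in Definitions 2 and 3.

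For $\|m\|_{\mathcal H}\le W$ and a Borel set $A$, the first fact and Cauchy–Schwarz give
$$P(m^\perp+G^\perp\in A)\ge e^{-W^2}P(G^\perp\in A)^2.$$
Suppose $N_s\ge0$ are Borel functions with $\liminf_{s\to0}N_s(G^\perp)>K$ on an event of probability $p_0$. Taking $A=\{N_s>K\}$ and using Fatou's lemma,
$$\liminf_{s\to0}\ \inf_{\|m\|_{\mathcal H}\le W}\mathbb E\,N_s(m^\perp+G^\perp)\ge Ke^{-W^2}p_0^2.\tag{5}$$

**Proof of Lemma 1.** The estimator $\delta_\tau(g)$ is the conditional mean of the midpoint of $\delta(g+\tau\zeta)$ and $\delta(g+\tau\tilde\zeta)$. By scale invariance each of these has the law of $\delta(\rho m+G)$. Jensen's inequality and (1) give (2).

The total variation distance between the laws of $m+G$ and $\rho m+G$ is at most $(1-\rho)\|m\|_{\mathcal H}/\sqrt{2\pi}$. Since $1-\rho\le\tau^2/2$, (3) follows. $\Box$

**Proof of Theorem 1.** Take $E$ from Definition 2 and let $Z$ be standard normal on $E$. For an integer $M$ and $s>0$, put
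$$D_s(y)=\int_{x\in E,\,\|x\|_{\mathcal H}<M}\mathbb E\,\kappa\big(\|\delta(y+x+sZ)-\delta(y+x-sZ)\|\big)\,dx.$$
This is Borel in $y$ and continuous in $s$.

Let $\sigma=\rho\tau$ and $\tilde\zeta=\zeta^\perp-\zeta_E$. Then
$$\rho(g+\tau\zeta)=Y+X+\sigma\zeta_E,\qquad\rho(g+\tau\tilde\zeta)=Y+X-\sigma\zeta_E.$$
Here $X=\rho(m_E+G_E)$, $Y$ has the law of $\rho m^\perp+G^\perp$, and $X,Y,\zeta_E$ are independent. For $\tau\le1$ and $\|m\|_{\mathcal H}\le W$, the density of $X$ on the ball of radius $M$ is at least some $c_M>0$. Lemma 1 therefore gives
$$R(\delta_\tau;\theta^*,m)-R(\delta;\theta^*,m)\le\frac{\bar LW}5\tau^2-\frac{c_M}4\,\mathbb E\,D_\sigma(\rho m^\perp+G^\perp).\tag{6}$$

*Case (i).* Let $f=\delta(y+\cdot)$ and $f_s(x)=\mathbb Ef(x+sZ)$. In orthonormal coordinates,
$$\partial_if_s(x)=\frac1{2s}\mathbb E\big[\{f(x+sZ)-f(x-sZ)\}Z_i\big].$$
By Bessel's inequality and strong convexity, the integral of $\|\nabla f_s\|^2$ over the ball of radius $M$ is at most a constant times $D_s(y)/s^2$. Also $f_s\to f$ in $L^2$ on the ball. So if $\liminf_{s\to0}D_s(y)/s^2<\infty$, weak compactness shows that $f\in W^{1,2}$ on the ball.

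Roughness thus implies that, for some $M$, $D_s(G^\perp)/s^2\to\infty$ with positive probability. By (5), the expectation in (6) divided by $\tau^2$ tends to infinity, uniformly in $m$. This proves case (i).

*Case (ii).* Suppose the essential range of $f$ on an interval $I$ splits into two nonempty compact sets at distance $\varepsilon>0$. Let $u(x)$ indicate that $f(x)$ lies in the first set. Since $u$ is not almost everywhere constant on $I$, there is $\chi\in C_c^\infty(I)$ with $|\chi|\le1$ and $b=|\int u\chi'|>0$. For small $s$ and all $|z|\le1$,
$$\Big|\int\{u(x+sz)-u(x-sz)\}\chi(x)\,dx\Big|=\Big|\int u(x)\{\chi(x-sz)-\chi(x+sz)\}\,dx\Big|\ge bs|z|.$$
Hence $\|f(x+sz)-f(x-sz)\|\ge\varepsilon$ on a subset of $I$ of measure at least $bs|z|$. As $\kappa(\varepsilon)>0$, we get $\liminf_{s\to0}D_s(y)/s>0$ once $I\subset(-M,M)$.

So for some $M$ and some $K>0$, $\liminf_{s\to0}D_s(G^\perp)/s>K$ with positive probability. By (5), the expectation in (6) is at least a positive constant times $\tau$ for small $\tau$, uniformly in $m$. This proves case (ii).

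In both cases the loss enters (6) only through $\bar L$ and $\kappa$. $\Box$

The next lemma is an intermediate value theorem for estimators that do not jump.

**Lemma 2.** *Suppose $\delta$ does not jump. Let $\mathcal U\subset\mathcal S$ be open in $\mathcal S$ and connected, with $\delta(\mathcal U)\subset A_0\cup A_1$ for disjoint compact sets $A_0,A_1$. Then one of the sets $\mathcal U_j=\mathcal U\cap\delta^{-1}(A_j)$ satisfies $P(G\in\mathcal U_j)=0$.*

**Proof of Lemma 2.** First let $\mathcal U$ be a ball. For each $i$, with probability one the function $t\mapsto1_{\mathcal U_1}(G+th_i)$ is almost everywhere constant on the interval $\{t:G+th_i\in\mathcal U\}$. Otherwise $\delta$ would jump.

Let $\mathcal F_n=\sigma(Z_i:i>n)$. Given $\mathcal F_n$, regard $1_{\mathcal U_1}(G)$ as a function of $(Z_1,\dots,Z_n)$ on the open convex set where $G\in\mathcal U$. By Fubini's theorem its distributional gradient almost surely vanishes, so it is almost everywhere constant. Thus
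$$P(G\in\mathcal U_0|\mathcal F_n)\,P(G\in\mathcal U_1|\mathcal F_n)=0\quad\text{almost surely.}$$
Let $n\to\dim\mathcal H$. Reverse martingale convergence and Kolmogorov's zero-one law give $P(G\in\mathcal U_0)P(G\in\mathcal U_1)=0$.

In general, every ball in $\mathcal U$ has positive probability, so up to a null set it lies in exactly one $\mathcal U_j$. Overlapping balls share the same $j$. Connectedness and separability complete the proof. $\Box$

When $r$ is one-to-one, it maps disjoint compact subsets of $\Theta$ to disjoint compact sets. We can then apply Lemma 2 directly to $\hat\theta$. We also use the fact that if $\theta$ is the only zero of $m$, then $\hat\theta(g)\to\theta$ as $g\to m$.

**Proof of Theorem 2.** Suppose some $Q(\cdot|f)$ is not quasi-convex. Then there are $\theta_0<s<\theta_1$ with $Q(\theta_j|f)<Q(s|f)$ for $j=0,1$.

The quadratic form $q_j(g)=Q(s|g)-Q(\theta_j|g)$ is positive at $f$ and at $m_{\theta_j}$. Change the sign of $m_{\theta_j}$ if needed so that the associated bilinear form is nonnegative at $(f,m_{\theta_j})$. Then $q_j>0$ on the whole segment from $f$ to $m_{\theta_j}$.

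The union of these two segments is compact and connected, and $s$ does not minimize $Q(\cdot|g)$ for any $g$ in it. By continuity, for some small $\varepsilon>0$ we have $|\hat\theta(g)-s|\ge\varepsilon$ throughout its $\varepsilon$-neighborhood $\mathcal U$. But $\hat\theta<s$ near $m_{\theta_0}$ and $\hat\theta>s$ near $m_{\theta_1}$, and both neighborhoods have positive probability. By Lemma 2, GMM jumps.

*Part (i).* Fix an interior point $s$. Choose $v$ orthogonal to neither of the nonzero vectors $m_{\underline\theta}(s)$ and $m_{\overline\theta}(s)$, and let $f=\Sigma(\cdot,s)v$. Then
$$Q(\theta|f)=\operatorname{Var}\big(\mathbb E[v'G(s)\mid G(\theta)]\big)\le\operatorname{Var}(v'G(s))=Q(s|f).$$
Equality would mean that $v'G(s)=u'G(\theta)$ almost surely for some $u$. That relation would hold throughout $\mathcal S$, giving $v'm_\theta(s)=0$. So the inequality is strict at both endpoints, and $Q(\cdot|f)$ is not quasi-convex.

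*Part (ii).* Suppose every objective is quasi-convex. For $f\in\mathcal S$ and $u\in\mathbb R^k$,
$$Q(\theta|f+\lambda\Xi^{-1}u)=Q(\theta|f)+2\lambda u'f(\theta)+\lambda^2u'\Xi^{-1}u.$$
Drop the last term, divide by $|\lambda|$, and let $\lambda\to\pm\infty$. Both $u'f$ and $-u'f$ are then quasi-convex, so $u'f(\theta)$ lies between $u'f(\underline\theta)$ and $u'f(\overline\theta)$.

Define linear maps $A_\theta f=f(\theta)-f(\underline\theta)$. We have shown that $u'A_{\overline\theta}f=0$ implies $u'A_\theta f=0$. So $A_\theta f$ is a multiple of $A_{\overline\theta}f$ for every $f$. It follows that $A_\theta=BA_{\overline\theta}$ for a linear map $B$ on the range of $A_{\overline\theta}$, and that every nonzero vector is an eigenvector of $B$. Hence $A_\theta=\psi(\theta)A_{\overline\theta}$ for a scalar $\psi(\theta)$.

By identifiability, $A_{\overline\theta}\ne0$ and $\psi$ is one-to-one. It is continuous, with $\psi(\underline\theta)=0$ and $\psi(\overline\theta)=1$. This gives (4), with $\xi_0=g(\underline\theta)$ and $\xi_1=-A_{\overline\theta}g$. $\Box$

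**Proof of Proposition 1.** By nonsingularity, some $m\in\mathcal H$ has the same value and Jacobian as $m_j$ at $\theta_j$, for both $j$. Every function on the segment from $m_j$ to $m$ then vanishes at $\theta_j$ with the same full-rank Jacobian. So for small $\varepsilon<\|\theta_0-\theta_1\|/2$, none of these functions vanishes on the sphere $\|\theta-\theta_j\|=\varepsilon$.

By compactness, $\hat\theta$ stays a positive distance from this sphere on a connected neighborhood of the segment. Near $m_j$ it lies inside the sphere. If GMM did not jump, Lemma 2 would give $\|\hat\theta(g)-\theta_j\|<\varepsilon$ for almost every $g$ near $m$. This cannot hold for both $j$. $\Box$

**Proof of Theorem 3.** Multiplying $\xi_0$ and $\xi_1$ by $\Xi^{1/2}$, we may assume $\Xi=I$. Write $\delta$ for GMM as a function of $\xi$.

*Step 1: the gradient.* For $\xi_1\ne0$ write $\xi_0=T\xi_1+w$ with $w\perp\xi_1$. Then $d\xi_0=\|\xi_1\|\,dT\,dw$, and
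$$\|\nabla T\|^2=\frac{1+T^2}{\|\xi_1\|^2}+\frac{\|w\|^2}{\|\xi_1\|^4}.$$
Suppose $\delta\in W^{1,2}_{loc}(\mathbb R^{2k})$. Since $T$ is a smooth local coordinate where $\xi_1\neq0$, $r$ is absolutely continuous with square-integrable derivative, and the chain rule applies. The integral of $\|\nabla\delta\|^2$ over the bounded set $\{\|\xi_1\|\le M,\ \|w\|\le M,\ T\in\Theta\}$ is then
$$c_1\int_{\|\xi_1\|\le M}\|\xi_1\|^{-1}d\xi_1+c_2\int_{\|\xi_1\|\le M}\|\xi_1\|^{-3}d\xi_1.\tag{7}$$
For non-constant $r$ we have $c_1>0$, and also $c_2>0$ when $k\ge2$. So (7) is infinite for $k\le3$. This contradiction proves (i), with $E=\mathcal H$.

From now on let $r(\theta)=\theta$. If $k\ge4$, then (7) is finite. Moreover $\delta$ is locally Lipschitz off $\{\xi_1=0\}$, and almost every line parallel to a coordinate axis misses that set. Hence $\delta\in W^{1,2}_{loc}(\mathbb R^{2k})$ for $k\ge4$.

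*Step 2: an unfavorable direction.* Let $k\ge4$ and write $\Delta=\operatorname{tr}(\Omega\nabla^2)$. For a unit vector $\pi$ and $e=x_0-\theta x_1$,
$$T(\theta\pi+x_0,\pi+x_1)=\theta+\pi'e+x_1'e-2(\pi'x_1)(\pi'e)+O(\|x\|^3).$$
With $C_\theta=\operatorname{Cov}(\xi_1,\xi_0-\theta\xi_1)$, this gives
$$\tfrac12\Delta T(\theta\pi,\pi)=\operatorname{tr}C_\theta-2\pi'C_\theta\pi,$$
which is the Nagar bias formula used by Montiel Olea and Pflueger (2013).

The average of this expression over an orthonormal basis of vectors $\pi$ is $(1-2/k)\operatorname{tr}C_\theta$, which is strictly decreasing in $\theta$. It is therefore negative at $\overline\theta$ or positive at $\underline\theta$. Changing the signs of $\xi_0$ and $\theta$ turns the second case into the first. So we may choose $\mu=(\overline\theta\pi,\pi)$ with $\Delta T(\mu)<0$.

Below we take $\theta^*=\overline\theta$ and $\xi\sim N(\lambda\mu,\Omega)$, and write $R_\lambda$ for the risk. Let $s^2=\nabla T(\mu)'\Omega\nabla T(\mu)>0$. The function $\delta$ is bounded, scale-invariant and Lipschitz near $\mu$. Hence, locally uniformly in $x$ as $\lambda\to\infty$,
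$$\lambda\{\overline\theta-\delta(\lambda\mu+x)\}\to(-\nabla T(\mu)'x)_+,\tag{8}$$
and the left side is bounded by a constant times $\|x\|$.

*Step 3: small $\tau$.* Put $u=(\overline\theta-\delta)^2$ and $\mathcal E=\nabla\delta'\Omega\nabla\delta$. The function $\mathcal E$ is locally integrable and homogeneous of degree $-2$, so it is integrable against every Gaussian density. Let $\varphi_v$ be the $N(\lambda\mu,v\Omega)$ density.

The risk of $\delta_\tau$ equals $\int u\varphi_{1+\tau^2}$ minus the expected conditional variance of $\delta(g+\tau\zeta)$ given $g$. By the Gaussian Poincaré inequality, the latter is at most $\tau^2\int\mathcal E\varphi_{1+\tau^2}$. Since $\partial_v\varphi_v=\frac12\Delta\varphi_v$,
$$\liminf_{\tau\to0}\frac{R_\lambda(\delta_\tau)-R_\lambda(\delta)}{\tau^2}\ge J_\lambda:=\frac12\int u\,\Delta\varphi_1-\int\mathcal E\varphi_1.$$

Let $\chi$ be a smooth cutoff equal to one near $\mu$, supported in a closed ball on which $\xi_1\ne0$ and $T>\underline\theta$. Put $\chi_\lambda(\xi)=\chi(\xi/\lambda)$. On the support of $1-\chi_\lambda$ we have $\|\xi-\lambda\mu\|\ge c(\lambda+\|\xi\|)$. So replacing $\varphi_1$ by $\chi_\lambda\varphi_1$ changes $J_\lambda$ by $O(e^{-c'\lambda^2})$.

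On the support of $\chi_\lambda$, $u=(\overline\theta-T)_+^2$ has a Lipschitz gradient, and $\frac12\Delta u-\mathcal E=-(\overline\theta-T)_+\Delta T$ almost everywhere. Integrating by parts,
$$J_\lambda=-\int\chi_\lambda\varphi_1\,(\overline\theta-T)_+\,\Delta T+O(e^{-c'\lambda^2}).$$
Since $\Delta T$ is homogeneous of degree $-2$, (8) and dominated convergence give
$$\lambda^3J_\lambda\to-\Delta T(\mu)\,s/\sqrt{2\pi}>0.$$
So there are $\lambda_0$ and $\tau_0>0$ with $R_{\lambda_0}(\delta_\tau)>R_{\lambda_0}(\delta)$ for all $\tau\in(0,\tau_0)$.

*Step 4: the remaining $\tau$.* This step holds for any $k$, any unit vector $\pi$ and any $\tau_0>0$. We claim that for large $\lambda$, $R_\lambda(\delta_\tau)>R_\lambda(\delta)$ for all $\tau\ge\tau_0$.

Let $Z,Z'$ be independent standard normals. By (8), $\lambda^2R_\lambda(\delta)\to s^2\mathbb E[Z_+^2]$. It suffices to consider sequences $\lambda_n\to\infty$ and $\tau_n\to\tau\in[\tau_0,\infty]$.

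If $\tau<\infty$, then (8) and the strict form of Jensen's inequality give
$$\lambda_n^2R_{\lambda_n}(\delta_{\tau_n})\to s^2\,\mathbb E\Big[\big(\mathbb E[(Z+\tau Z')_+\mid Z]\big)^2\Big]>s^2\mathbb E[Z_+^2].$$

If $\tau=\infty$, let $b(\lambda)$ be the mean of $\overline\theta-\delta$ under $N(\lambda\mu,\Omega)$. This function is positive and continuous on $[0,\infty)$, and $\lambda b(\lambda)\to s/\sqrt{2\pi}$. So $b(\lambda)\ge c/(1+\lambda)$. Risk is at least squared bias, and hence
$$\lambda_n^2R_{\lambda_n}(\delta_{\tau_n})\ge\lambda_n^2b(\rho_n\lambda_n)^2\ge c^2(\lambda_n^{-1}+\rho_n)^{-2}\to\infty.$$

This proves the claim, and with it (iii). For (ii), take $W$ large enough that $\Gamma_W$ contains the parameter value from Step 3 and one from Step 4. $\Box$

**Proof of Corollary 1.** By Theorems 1 and 2, only constant weights in model (4) remain. Take $\Xi=I$. The free intercept implies that the support of $(\xi_0,\xi_1)$ is $\mathbb R^k\times V$, where $V$ is the range of $\operatorname{Var}(\xi_1)$.

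Almost surely, GMM depends only on $\xi_1$ and the projection of $\xi_0$ onto $V$. These have a nonsingular joint distribution on $V\times V$. The problem is thus linear IV for the coefficient $\psi(\theta)$, with $\dim V$ instruments. If $\dim V\le3$, apply Theorems 3(i) and 1(i). Otherwise apply Theorem 3(ii) with target $\psi$. $\Box$

**Proof of Proposition 2.** A linear change of variables, which acts on $T$ and $\theta^*$ by the same affine map, reduces the problem to $\Xi=I_k$ and $\Omega=I_{2k}$. Put $x=\|\xi_1\|^2/2$, $c=\tau^{-2}$ and $q=k/2-1$.

For $Z\sim N(0,I_k)$, the identity $\|y\|^{-2}=\int_0^\infty e^{-s\|y\|^2}ds$ and the substitution $u=2s\tau^2/(1+2s\tau^2)$ give
$$\mathbb E\Big[\frac{\xi_1+\tau Z}{\|\xi_1+\tau Z\|^2}\,\Big|\,\xi_1\Big]=\frac{c\,\xi_1}2\int_0^1(1-u)^qe^{-cxu}du.$$
Integrating by parts, bagged TSLS equals $(1-\omega(x))T$, where
$$\omega(x)=\mathbb Ee^{-cxV},\qquad V\sim\operatorname{Beta}(1,q).$$
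It is thus a mixture of the exponential shrinkage rules considered by Andrews and Mikusheva (2026).

With $A=\pi'\xi_1/\|\xi_1\|^2$, the risk of TSLS minus that of bagged TSLS is
$$\mathbb E\Big[\frac{2\omega-\omega^2}{2x}\Big]+\theta^{*2}H,\qquad H=\mathbb E[(2\omega-\omega^2)A^2-2\omega A].$$
The first term is positive, finite and free of $\theta^*$. So it suffices to show that $H\ge0$ for all $\pi$ in (i), and that $H<0$ for some $\pi$ in (ii).

We use a Poisson expansion, as in James and Stein (1961). Let $p_j$ be the Poisson probabilities with mean $\|\pi\|^2/2$. Let $\mathbb E_\alpha$ denote expectation when $x$ is Gamma with shape $\alpha$ and scale one. For bounded $h$,
$$\mathbb E[h(x)e^{(t-1)\pi'\xi_1}]=\sum_{j\ge0}p_jt^{2j}\,\mathbb E_{k/2+j}[h].$$
Differentiate once and twice at $t=1$, and extend to the functions in $H$ by truncation. With $\alpha=k/2+j-2$, we obtain
$$H=\sum_{j\ge1}\frac{j\,p_j}{2\alpha(\alpha+1)}H_j,\qquad H_j=(2j-1)\mathbb E_\alpha[2\omega-\omega^2]-4\mathbb E_\alpha[x\omega].$$
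Note that $\mathbb E_\alpha\omega=\mathbb E(1+cV)^{-\alpha}$ and $\mathbb E_\alpha[x\omega]=\alpha\mathbb E_{\alpha+1}\omega$.

*The case $k=3$, $c\ge16$.* Here $2j-1=2\alpha$. For an independent copy $V'$ of $V$,
$$\frac{H_j}{2\alpha}=2\,\mathbb E[cV(1+cV)^{-\alpha-1}]-\mathbb E(1+cV+cV')^{-\alpha}.$$
The density of $V$ is at least $1/2$, and $V$ is stochastically larger than a uniform variable. Therefore
$$\frac{c^\alpha H_j}{2\alpha}\ge\int_0^2\Big\{\frac{u\,1\{u\le1\}}{u+1/c}-\min(u,2-u)\Big\}(u+1/c)^{-\alpha}du.$$
The term in braces is nonnegative where $u+1/c\le1$ and nonpositive elsewhere, so the integral increases with $\alpha$. At the smallest value, $\alpha=1/2$, it is at least
$$\int_0^1u\Big(u+\frac1{16}\Big)^{-3/2}du-\int_0^2\frac{\min(u,2-u)}{\sqrt u}du=\Big(\frac9{\sqrt{17}}-1\Big)-\frac83(\sqrt2-1)>0.$$

*The case $k=4$, $c\ge16$.* Here $\alpha=j$ and $\omega(x)=(1-e^{-cx})/(cx)\le1/(cx)$. Since $c\int_0^\infty\omega^2dx=2\log2$,
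$$cH_1\ge2\log(1+c)-2\log2-4>0.$$
For $j\ge2$ we have
$$(j-1)c\,\mathbb E_j\omega=1-(1+c)^{1-j},\qquad(j-1)c\,\mathbb E_j[\omega^2]\le\mathbb E_{j-1}\omega.$$
Hence
$$(j-1)cH_j\ge2-(2j-1)\{2\cdot17^{1-j}+\mathbb E_{j-1}\omega\}.$$
This is positive, because $\mathbb E_1\omega\le(\log17)/16$ and $\mathbb E_{j-1}\omega\le1/(16(j-2))$ for $j\ge3$. This proves (i).

*The case $k\in\{3,4\}$, $c=1$.* If $H_1<0$, then $H<0$ for small $\pi\ne0$. For $k=4$, $H_1\le2\log2-2<0$. For $k=3$, we have $\mathbb E_{1/2}\omega=\arcsin(2^{-1/2})<0.79$ and $\mathbb E_{3/2}\omega=1/2$. Jensen's inequality gives $\mathbb E_{1/2}[\omega^2]\ge(7/3)^{-1/2}>0.65$. So $H_1<1.58-0.65-1<0$.

*The case $k\ge5$.* Watson's lemma gives
$$\omega(x)=\frac q{cx}-\frac{q(q-1)}{(cx)^2}+O(x^{-3}),$$
and the remainder bound holds for all $x>0$ because $\omega$ is bounded. Using $2j-1=2\alpha+3-k$,
$$H_j=\frac{2q}{c\alpha}\Big(5-k-\frac qc\Big)+O(\alpha^{-2}).$$
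So for large $j$ the coefficient of $p_j$ in $H$ is below $-c'j^{-2}$, for some $c'>0$. The finitely many other terms have exponentially small weight as $\|\pi\|\to\infty$. Hence $H<0$ for large $\|\pi\|$. $\Box$

**Proof of Theorem 4.** Projection onto $\mathcal A$ cannot increase squared error, so we may drop it. Let $t=1-\rho$, $\sigma=\rho\tau$ and $G_1=\rho G+\sigma\zeta$. Constants $C$ depend only on $W$ and the diameter of $\mathcal A$.

*Step 1: operator form.* Fix $\theta^*$ and $m$ with $\|m\|_{\mathcal H}\le W$. On square-integrable functions of $G$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|_2$, define
$$(Of)(G)=\mathbb E[f(G_1)|G],\qquad(O_mf)(G)=\mathbb E[f(G_1-tm)|G].$$
The Ornstein–Uhlenbeck operator $O$ is self-adjoint and multiplies Hermite polynomials of total degree $n$ by $\rho^n$. Put $B=I-O$, so that $0\le B\le I$, and put $K=O_m-O$.

Let $F(G)=\delta(m+G)-r(\theta^*)$. By scale invariance, $O_mF$ and $O_m^2F$ are the estimation errors of $\delta_\tau$ and $\delta_{\tau'}$. The error of $2\delta_\tau-\delta_{\tau'}$ is therefore $F-(B-K)^2F$. Its risk minus that of $\delta$ is
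$$-2\big((B-K^*)F,(B-K)F\big)+\|(B-K)^2F\|_2^2.\tag{9}$$
Write $\beta=\|BF\|_2$.

*Step 2: bounds on $K$.* Let $\varepsilon=t/\sigma$, so that $\varepsilon^2\le t$. Let $\ell=\ell_{-\varepsilon m}(\zeta)$, which has mean one and variance at most $Ct$. A change of measure gives $Kf=\operatorname{Cov}(f(G_1),\ell\mid G)$. By Cauchy–Schwarz and the inequality $I-O^2\le2B$,
$$\|Kf\|_2^2\le Ct\,(\|f\|_2^2-\|Of\|_2^2)\le2Ct\,(f,Bf).\tag{10}$$
In particular, the operator norm of $K$ is at most $C\sqrt t$.

For the adjoint, $(K^*F)(G_1)=\mathbb E[F(G)(\ell-1)|G_1]$. The process $\zeta_1=\rho\zeta-\sigma G$ is independent of $G_1$, and $\zeta=\sigma G_1+\rho\zeta_1$. Thus $\ell=\ell^{(1)}\ell^{(2)}$, with $\ell^{(1)}=\ell_{-tm}(G_1)$ and $\ell^{(2)}=\ell_{-\varepsilon\rho m}(\zeta_1)$. It follows that
$$K^*F=\operatorname{Cov}(F(G),\ell^{(2)}\mid G_1)+(\ell^{(1)}-1)\,\mathbb E[F(G)\ell^{(2)}\mid G_1].$$
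The first term obeys (10), since $(G,G_1)$ is exchangeable. The second has norm at most $Ct$, since $F$ is bounded and $\operatorname{Var}(\ell^{(1)})\le Ct^2$. As $(F,BF)\le C\beta$,
$$\|KF\|_2+\|K^*F\|_2\le C\big(\sqrt{t\beta}+t\big).\tag{11}$$

*Step 3: $\beta/t\to\infty$ uniformly.* Let the unit vector $h$ span the subspace $E$ in Definition 3. Let $c_j(y,\mu)$ be the coefficients of $z\mapsto\delta(y+(\mu+z)h)$ in the orthonormal Hermite basis. They are continuous in $\mu$. Define
$$N_t(y)=\inf_{|\mu|\le W}\sum_{j\ge1}\Big(\frac{1-\rho^j}t\Big)^2\|c_j(y,\mu)\|^2.$$
The total degree of a Hermite polynomial is at least its degree in the direction $h$. Hence $\beta^2/t^2\ge\mathbb EN_t(m^\perp+G^\perp)$.

As $t\downarrow0$, $(1-\rho^j)/t$ increases to $j$. Suppose $N_t(y)$ stays bounded. Compactness and Fatou's lemma then give some $\mu$ with $\sum_jj^2\|c_j(y,\mu)\|^2<\infty$. The section through $y$ then has two locally square-integrable weak derivatives, and so has a continuously differentiable version.

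Since $\delta$ is kinked, $N_t(G^\perp)\to\infty$ with positive probability. By (5), $\beta/t\to\infty$ uniformly in $(\theta^*,m)$.

*Step 4: conclusion.* By Step 3, the right side of (11) is $o(\beta)$ uniformly. The first term of (9) is therefore $-2\beta^2(1+o(1))$. The second is at most
$$(1+C\sqrt t)^2\|(B-K)F\|_2^2=\beta^2(1+o(1)).$$
For small $t$, (9) is thus at most $-\beta^2/2\le-t^2$, uniformly in $(\theta^*,m)$. $\Box$

**Proof of Proposition 3.** Regard $G$ as a Gaussian element of the space of $C^2$ functions on a compact convex neighborhood of $\Theta$. Elements of $\mathcal H$ extend to elements of the corresponding reproducing kernel Hilbert space. So every $C^2$ neighborhood of $m$ has positive probability.

Let $\theta_0$ be the zero of $m$ and $J$ its Jacobian there. Choose a closed ball of radius $\varepsilon$ inside $\Theta$, with center $\theta_1$. Put $v=\theta_1-\theta_0$ and
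$$h=-\Sigma(\cdot,\theta_0)\Sigma(\theta_0,\theta_0)^{-1}Jv\in\mathcal H,$$
so that $h(\theta_0)=-Jv$.

The Hessian of $Q(\cdot|m)$ at $\theta_0$ is the positive definite matrix $2J'\Xi(\theta_0)J$. So there is $t_0\in(0,1)$ such that, for $g$ near $m$ and $|t|\le t_0$, the function $Q(\cdot|g+th)$ is strictly convex on a fixed ball around $\theta_0$ that contains all its minimizers over $\Theta$.

By the implicit function theorem, it has a critical point $p_g(t)$ in this ball, continuously differentiable in $(g,t)$, with $p_m(0)=\theta_0$ and $\dot p_m(0)=v$. Whenever $p_g(t)\in\Theta$, we have $\hat\theta(g+th)=p_g(t)$. Shrinking $t_0$ and the neighborhood, we may assume
$$\|p_g(t)-\theta_0\|<\varepsilon/4,\qquad\|\dot p_g(t)-v\|<\varepsilon/2.$$

Then $p_m(\pm t_0)=\theta_0\pm t_0v_\pm$, where both points $\theta_0+v_\pm$ are interior to $\Theta$. By convexity $p_m(t_0)$ is interior. Also $p_m(-t_0)\notin\Theta$, since otherwise $\theta_0$ would be interior. Both statements remain true for $g$ near $m$.

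For such $g$, let $t_*$ be the last time at which $p_g(t)$ is not interior. Let $u$ be an outward unit normal to a supporting hyperplane of $\Theta$ at $p_g(t_*)$. Then $u'(\theta_1-p_g(t_*))\le-\varepsilon$, and hence $u'\dot p_g(t_*)\le-\varepsilon/4$.

Suppose $t\mapsto\hat\theta(g+th)$ had a continuously differentiable version $\gamma$. It would take values in $\Theta$ and agree with $p_g$ on $[t_*,t_0]$. So $u'\gamma$ would attain its maximum at $t_*$ with a nonzero derivative, which is impossible. $\Box$
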